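\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{An Alphabet-Free Square-Root Law for Low-Rate Indirect Wyner-Ziv Source Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In indirect Wyner-Ziv coding, a decoder estimates a latent source $S$ from side information $Y$ and a description of $X$. This paper studies low rates, for finite alphabets and distortions in $[0,1]$. We show that the distortion-rate function equals a mean-minus-standard-deviation formula up to an error of at most twice the rate, whatever the alphabet sizes and the dependence between $X$ and $Y$. When $Y$ alone favors no estimate, the gain over guessing at $R$ nats is within $R$ of $\sqrt{2CR}$, for an explicit constant $C$. At every blocklength $n$ and fixed excess probability, the formula holds with error $O(R+n^{-1/2})$, uniformly over sources. The lower bounds use the Poisson functional representation as a converse tool. For binary labels near chance level, it follows that $\pi/2$ is the threshold for approximating the rate-distortion function in polynomial time, unless $\mathrm{P}=\mathrm{NP}$.
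\end{abstract}

\section{Introduction}

This paper concerns Wyner-Ziv coding~\cite{wz} in its indirect form~\cite{dt,wits}. An encoder describes a source $X$ to a decoder that holds side information $Y$ and must estimate a latent source $S$. Our main case of interest is a label $S$ that is carried by the relation between $X$ and $Y$, such as the sign of their correlation. Without a message, the decoder can only guess. We ask how much better it can do with a short one.

Wei, Mary, and Dupraz~\cite{wmd} studied this setup with one distortion constraint on $S$ and another on $X$. They gave the rate-distortion function, a Blahut-Arimoto (BA) algorithm to evaluate it, and a finite-blocklength achievability bound based on the Poisson matching lemma~\cite{pml}. In their classification example, they observed that the second-order form of this bound is loose near chance level, because of an overhead of order $(\log n)/n$. Li and Li~\cite{lili} later improved the second-order term. Zhou~\cite{zhou} determined it for the direct discrete problem, under a condition on the side-information channel. These expansions concern a fixed source and a fixed distortion. They do not cover rates that vanish with $n$, or alphabets that grow with $n$.

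For a fixed source, low rates can be analyzed by expanding mutual information around independence~\cite{bz}. Similar expansions give mean and standard deviation formulas in robust optimization~\cite{lam}. With side information, however, the range of validity of the expansion depends on the source. If $X$ and $Y$ are strongly dependent, a test channel can have small $I(U;X|Y)$ and large $I(U;X)$, and it is then far from independence.

Our main contribution is a square-root law whose error does not depend on the source (Theorem~\ref{thm:main}), together with upper and lower bounds of the same form at every blocklength (Theorem~\ref{thm:finite}). Both hold for all finite sources with a single distortion measure in $[0,1]$. The converse applies the Poisson functional representation~\cite{sfrl} to an arbitrary test channel. Coding theorems use the point that this representation selects. We also use its arrival time, whose logarithm turns the test channel into a feasible point of a quadratic problem.

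We then draw two consequences for the other results of~\cite{wmd}, for labels about which $Y$ alone says nothing. Under a nondegeneracy assumption, their upper bound on the two-constraint function is asymptotically exact at the zero-rate corner. Moreover, for binary labels near chance level, the threshold for efficient approximation of the rate is $\pi/2$. This rests on known results for the positive semidefinite Grothendieck problem~\cite{nesterov,brs}. For the related information bottleneck, hardness at inverse-polynomial additive accuracy was shown in~\cite{bv}.

Section~\ref{sec:problem} sets up the problem. Sections~\ref{sec:asym} and~\ref{sec:finite} give the asymptotic and non-asymptotic results, and Section~\ref{sec:example} applies them to the example of~\cite{wmd}. The longer proofs are in the appendices.

\section{Problem statement}\label{sec:problem}

\subsection{Notation}
Logarithms are natural, $\KL$ denotes relative entropy, and $t_+=\max(t,0)$, $t_-=\max(-t,0)$. Conditional relative entropies are averaged under the law of their first argument. For functions of $(X,Y)$, the inner product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|$ are those of $L^2(P_{XY})$. Alphabets are finite, except in Section~\ref{sec:example}.

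\subsection{Source definitions}
The triplets $(S_i,X_i,Y_i)$ are i.i.d.\ with law $P_{SXY}$, and $d_s:\set S\times\hat{\set S}\to[0,1]$ is the distortion measure. Let
\[
\bar d(x,y,\hat s)=\E[d_s(S,\hat s)\mid X=x,Y=y],\qquad
d_y(\hat s)=\E[d_s(S,\hat s)\mid Y=y],\qquad
w(x,y,\hat s)=d_y(\hat s)-\bar d(x,y,\hat s).
\]
Then $\E[w(X,Y,\hat s)\mid Y]=0$ for every $\hat s$.

\begin{definition}[Hidden label]
The label $S$ is \emph{hidden} if, for each $y$, the value $d_y(\hat s)$ does not depend on $\hat s$. We set $\beta=1$ in this case, and $\beta=2$ otherwise.
\end{definition}
A uniform label that is independent of $Y$ is hidden under Hamming distortion. In all cases, the values $w(x,y,\cdot)$ lie in an interval of length $\beta$.

A \emph{rule} is a map $\sigma:\set Y\to\hat{\set S}$. Its distortion is $\mu_\sigma=\E[d_Y(\sigma(Y))]$. Let $w_\sigma=w(X,Y,\sigma(Y))$, and let $v_\sigma$ be the orthogonal projection of $w_\sigma$ onto
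\[
\set H=\{\nabla f : f:\set X\to\mathbb R\},\qquad \nabla f=f(X)-\E[f(X)\mid Y].
\]
Functions of $Y$ are orthogonal to both $w_\sigma$ and $\set H$. Therefore
\begin{equation}\label{eq:proj}
\langle f(X)-g(Y),w_\sigma\rangle=\langle f(X)-g(Y),v_\sigma\rangle\qquad\text{for all } f,g .
\end{equation}
For a distribution $\pi$ on rules, put
\[
\mu(\pi)=\sum_\sigma\pi_\sigma\mu_\sigma,\qquad
\bar v=\sum_\sigma\pi_\sigma v_\sigma,\qquad
V(\pi)=\sum_\sigma\pi_\sigma\|v_\sigma-\bar v\|^2 .
\]
Since $\|v_\sigma\|^2\le\|w_\sigma\|^2\le1/4$, we have $V(\pi)\le1/4$. Our results are stated in terms of
\begin{equation}\label{eq:G}
G(R)=\min_\pi\Big\{\mu(\pi)-\sqrt{2R\,V(\pi)}\Big\}.
\end{equation}
For a hidden label, all rules have the same distortion $D_0$, the chance level, and
\[
G(R)=D_0-\sqrt{2CR},\qquad C=\max_\pi V(\pi).
\]

\subsection{Coding scheme}
\begin{definition}[$(n,M)$-code]
An $(n,M)$-code has an encoder $\set X^n\to\{1,\dots,M\}$ and a decoder $\{1,\dots,M\}\times\set Y^n\to\hat{\set S}^n$. We denote by $D^\star(n,M,\varepsilon)$ the infimum of the $D_s$ for which some such code satisfies
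\[
\PP\Big[\frac1n\sum_{i=1}^nd_s(S_i,\hat S_i)>D_s\Big]\le\varepsilon .
\]
\end{definition}
Randomization does not change $D^\star$, since the randomness can be fixed at its best value. By~\cite[Theorem~1]{wmd}, the asymptotic distortion-rate function is
\[
D_{WZ}(R)=\min\big\{\E[d_s(S,\hat s(U,Y))] : U-X-(S,Y),\ I(U;X|Y)\le R\big\}.
\]
We write $R_{WZ}(D,D_s)$ for the least $I(U;X|Y)$ that gives distortion at most $D_s$ on $S$ and at most $D$ on $X$, the latter under a measure $d$. A constraint set to $\infty$ is absent.

\section{Asymptotic rate-distortion analysis}\label{sec:asym}

\subsection{The square-root law}
\begin{theorem}[Alphabet-free square-root law]\label{thm:main}
For every finite source, every distortion measure $d_s$ with values in $[0,1]$, and every $R\ge0$,
\[
G(R)-\beta R\;\le\;D_{WZ}(R)\;\le\;G(R)+R .
\]
In particular, if the label is hidden, then
\begin{equation}\label{eq:law}
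\big|D_0-D_{WZ}(R)-\sqrt{2CR}\big|\le R .
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{apx:main}. The theorem is informative when the square-root term dominates $R$, as it does at low rates for a hidden label with $C>0$. It says little about a fixed source whose side information singles out one best estimate for each $y$, because the whole gain is then $O(R)$.

The order of the error in~\eqref{eq:law} is optimal. Let $Y$ be constant and let $S=X$ be uniform on $k$ symbols, so that $C=(k-1)/k^2$ under Hamming distortion. A gain $\delta$ over chance costs the relative entropy of Bernoulli$(1/k+\delta)$ from Bernoulli$(1/k)$. Inverting its Taylor expansion gives
\[
\delta=\sqrt{2CR}+\tfrac13(1-2/k)R+o(R).
\]
For the distortion $\ind{s=\hat s}$, the second term changes sign. Hence the coefficient of $R$ in~\eqref{eq:law} cannot be lowered below $1/3$ on either side.

\begin{corollary}\label{cor:rate}
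If the label is hidden and $0<\delta\le C/2$, then
\[
\Big(1-\frac{2\delta}{C}\Big)^2\frac{\delta^2}{2C}\;\le\;R_{WZ}(\infty,D_0-\delta)\;\le\;\Big(1+\frac{2\delta}{C}\Big)^2\frac{\delta^2}{2C}.
\]
\end{corollary}
\begin{proof}
Let $R$ be the rate in question, and let $\lambda\in(0,1]$ solve $\lambda C-\lambda^2C/2=\delta$. Then $\lambda\le2\delta/C$, and~\eqref{eq:law} gives $R\le\lambda^2C/2\le2\delta^2/C$. Thus $\sqrt{2CR}\le\lambda C\le\delta+2\delta^2/C$. The other side of~\eqref{eq:law} gives $\sqrt{2CR}\ge\delta-R\ge\delta-2\delta^2/C$.
\end{proof}

\subsection{A Poisson increment lemma}
The converses rest on the following lemma. Let $(T_u)_{u\in\set U}$ be independent exponential variables of mean one. For a distribution $p$ on the finite set $\set U$, define
\[
J(p)=\argmin_u\frac{T_u}{p_u},\qquad F(p)=-\log\min_u\frac{T_u}{p_u}.
\]
The index $J(p)$ has law $p$ and is the Poisson functional representation~\cite{sfrl}. The law of $F(p)$ does not depend on $p$. We also set
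\[
\rho(p,q)^2=\E\big[(F(p)-F(q))^2\big],\qquad H(p,q)^2=\sum_u(\sqrt{p_u}-\sqrt{q_u})^2 .
\]
Both $\rho$ and $H$ satisfy the triangle inequality. Finally, with $\varphi(a,b)=a\log(a/b)-a+b$, let
\[
B(p,q)=\sum_u\varphi\big(\min(p_u,q_u),\max(p_u,q_u)\big).
\]

\begin{lemma}[Poisson increment lemma]\label{lem:poisson}
For all distributions $p$ and $q$,
\begin{equation}\label{eq:rho}
\tfrac12\rho(p,q)^2\le B(p,q)\le\min\{\KL(p\|q),\,2H(p,q)^2,\,2\}.
\end{equation}
If the numbers $a_u$ lie in an interval of length $\beta$, then
\begin{equation}\label{eq:linear}
\sum_u(p_u-q_u)a_u\le\E\big[(F(p)-F(q))\,a_{J(q)}\big]+\beta B(p,q).
\end{equation}
\end{lemma}
\begin{proof}
Write $\Delta=F(p)-F(q)$ and $J=J(q)$. For $q_u>0$, let $L_u=\log(p_u/q_u)$. The event $\{\Delta\le t,\,J=u\}$ occurs when $L_u\le t$ and $T_u/q_u\le T_{u'}/\max(q_{u'},e^{-t}p_{u'})$ for all $u'\ne u$. Comparing independent exponentials, as in the proof of the matching lemma~\cite{pml}, gives
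\begin{equation}\label{eq:joint}
\PP[\Delta\le t,\,J=u]=\frac{q_u\ind{L_u\le t}}{\sum_{u'}\max(q_{u'},e^{-t}p_{u'})}\le q_u\ind{L_u\le t}\min(1,e^t).
\end{equation}
Consequently,
\[
\E[\Delta_-^2]\le\sum_{u:\,p_u<q_u}q_u\int_{L_u}^02|t|e^t\,dt=2\sum_{u:\,p_u<q_u}\varphi(p_u,q_u).
\]
Exchanging $p$ and $q$ bounds $\E[\Delta_+^2]$, and the two bounds add up to $\rho^2\le2B$.

If $a=be^L$ with $L\ge0$, then $\varphi(b,a)=b\int_0^L(e^t-1)\,dt$. The integrand is at most $te^t$, and also at most $2e^{t/2}(e^{t/2}-1)$. Hence $\varphi(b,a)\le\varphi(a,b)$ and $\varphi(b,a)\le2(\sqrt a-\sqrt b)^2$. Also $\varphi(b,a)\le a$, and all three bounds hold for $b=0$. Summing over $u$ proves~\eqref{eq:rho}.

Integrating~\eqref{eq:joint} gives, for $q_u>0$,
\[
\E\big[\Delta\ind{J=u}\big]\ge q_u(L_u)_+-q_u\big(1-e^{-(L_u)_-}\big).
\]
So $e_u=p_u-q_u-\E[\Delta\ind{J=u}]$ is at most $0$ if $p_u\le q_u$, and at most $\varphi(q_u,p_u)$ otherwise. This is also true when $q_u=0$. Since $\E[\Delta]=0$, the $e_u$ sum to zero. Thus $\sum_ue_ua_u\le\beta\sum_u(e_u)_+\le\beta B$, which is~\eqref{eq:linear}.
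\end{proof}

\subsection{Two distortion constraints}
By~\cite[Lemma~2]{wmd}, $R_{WZ}(D,D_s)$ lies between the maximum and the sum of the two single-constraint functions. Near zero rate, the sum can be the right answer. Let $D_{\max}$ be the least distortion on $X$ achievable from $Y$ alone.

\begin{theorem}\label{thm:two}
Fix a finite source with a hidden label, $C>0$, and $P_{XY}(x,y)>0$ for all $x,y$. Assume that $\E[d(X,\hat x)\mid Y=y]$ has a unique minimizer in the finite set $\hat{\set X}$ for each $y$, and that some $D<D_{\max}$ is achievable. As $D\uparrow D_{\max}$ and $\delta\downarrow0$,
\[
R_{WZ}(D,D_0-\delta)=(1+o(1))\Big(R_{WZ}(D,\infty)+\frac{\delta^2}{2C}\Big).
\]
\end{theorem}
The proof is in Appendix~\ref{apx:two}. Improving the estimate of $X$ requires rare and strongly informative values of $U$, whereas the label is best served by frequent and weakly informative ones. To first order, the two tasks share no rate.

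\subsection{Limits on numerical evaluation}
The next result limits every polynomial-time method, including any polynomial-time variant of the BA algorithm of~\cite{wmd}.

\begin{corollary}\label{cor:hard}
Fix $0<\eta\le1/4$. Consider inputs made of a rational source, with $S$ uniform on $\{\pm1\}$ and independent of $Y$, and a rational $\delta$ with $0<\delta\le\eta C$. Under Hamming distortion, $R_{WZ}(\infty,\frac12-\delta)$ can be approximated in polynomial time within a factor $\frac\pi2(1+O(\eta))$. Approximating it within any fixed factor smaller than $\frac\pi2$ is NP-hard, even if $S$, $X$, and $Y$ are pairwise independent.
\end{corollary}
\begin{proof}
We use two facts about $\max_{\sigma\in\{\pm1\}^N}\sigma^TK\sigma$ for rational positive semidefinite $K$. Its semidefinite relaxation approximates it within $\pi/2$~\cite{nesterov}, and any smaller fixed factor is NP-hard~\cite[Theorem~1.3]{brs}.

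Here $w(x,y,\hat s)=\frac12\hat s\,\E[S\mid x,y]$, so $v_\sigma$ is linear in $\sigma$. Mixing $\sigma$ and $-\sigma$ equally shows that $C=\max_\sigma\|v_\sigma\|^2$. This is a quadratic maximum of the above type, with $K$ computable by linear algebra. Corollary~\ref{cor:rate} gives the first claim.

Conversely, given $K\neq0$, symmetric Gaussian elimination writes $K=\sum_ic_ib_ib_i^T$ with rational $c_i>0$ and rational $b_i\in[-1,1]^N$. Put $c=\sum_ic_i$. Take independent $A$, $\xi$, and $Y$, where $\PP[A=i]=c_i/c$, $\xi$ is a uniform sign, and $Y$ is uniform on $\{1,\dots,N\}$. Let $X=(A,\xi)$ and $\E[S\mid X,Y]=\xi b_A(Y)$. Finally, draw another independent uniform sign, multiply $S$ by it, and append it to $Y$. The three variables are now pairwise independent.

For this source, $v_\sigma=\xi\,b_A^Tz/(2N)$, where $z_y=(\sigma(y,1)-\sigma(y,-1))/2$ and $z$ ranges over $\{0,\pm1\}^N$. By convexity,
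\[
C=\frac1{4N^2c}\max_{z\in\{\pm1\}^N}z^TKz\ \ge\ \frac{\operatorname{tr}K}{4N^2c}.
\]
Choose $\delta$ to be a sufficiently small fixed multiple of the last quantity, and apply Corollary~\ref{cor:rate}.
\end{proof}

\section{Non-asymptotic achievability and converse bounds}\label{sec:finite}

The function $G$ also governs codes of finite length.

\begin{theorem}\label{thm:finite}
For every finite source, every $d_s$ with values in $[0,1]$, all $n,M\ge1$, and all $0<\varepsilon<1$, with $R=(\log M)/n$,
\[
G(R)-2\beta R-17\sqrt{\frac1n\log\frac1{1-\varepsilon}}\;\le\;D^\star(n,M,\varepsilon)\;\le\;G(R)+R+\frac4{\sqrt{\varepsilon n}} .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{apx:finite}.
\end{proof}

For fixed $\varepsilon$ and $\log M=O(\sqrt n)$, the theorem determines $D^\star$ within $O(n^{-1/2})$, even if the source changes with $n$. This is the order of the fluctuations of blind guessing. For a fixed hidden label with $C>0$, it gives
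\begin{equation}\label{eq:sublinear}
D_0-D^\star(n,M,\varepsilon)=(1+o(1))\sqrt{\frac{2C\log M}{n}}\qquad\text{whenever } M\to\infty \text{ and } \log M=o(n).
\end{equation}
In particular, the overhead of $2\log n$ in the message length of~\cite[Theorem~3]{wmd} is unnecessary near chance level, since~\eqref{eq:sublinear} holds even when $\log M=o(\log n)$. Our upper bound is derived from their one-shot bound~\cite[Theorem~2]{wmd}. The converse shows that, in this regime, no code improves on the leading term of the gain that their one-shot bound provides.

\section{Example: classification}\label{sec:example}

\subsection{Source model}
Let $S$ be a uniform sign. Given $S$, let $(X,Y)$ be centered Gaussian with unit variances and correlation $rS$, where $0<r<1$. The distortion is Hamming, so the label is hidden and $D_0=1/2$. After scaling, the numerical example of~\cite{wmd} is the case $r^2=1/2$.

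For fixed $n$ and $M$, any measurable code agrees, with probability arbitrarily close to one, with a code that sees only finite quantizations of the $X_i$ and $Y_i$. Quantization keeps the label hidden, and our error terms do not depend on the alphabets. Hence Theorems~\ref{thm:main} and~\ref{thm:finite} hold for the operational limits of this source, with $C$ the supremum of its values over finite quantizations. By~\eqref{eq:law}, these values can only increase under refinement. It therefore suffices to consider quantizers that keep the signs and quantize the magnitudes.

\subsection{Evaluation of the constant}
Let $(X',Y')$ be such a quantization. The sign of $X$ is uniform and independent of $(|X|,Y)$, and
\[
\E[S\mid X,Y]=\tanh\frac{rXY}{1-r^2}
\]
is odd in $X$. So $w_\sigma$ is orthogonal to $\nabla f$ for even $f$, while $\nabla f=f$ for odd $f$. It follows that $v_\sigma=\frac12\E[S\sigma(Y')\mid X']$. The rule $\sigma=\operatorname{sign}$ maximizes $|v_\sigma|$ at every point, and $C=\max_\sigma\|v_\sigma\|^2$ as in Corollary~\ref{cor:hard}.

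Put $Z=SY$, which is jointly Gaussian with $X$ with correlation $r$. Let $\tilde Z$ be a copy of $Z$ that is conditionally independent of it given $X$, so that $Z$ and $\tilde Z$ have correlation $r^2$. Refining the quantizer gives
\[
C=\tfrac14\E\big[\E[\operatorname{sign}Z\mid X]^2\big]=\tfrac14\E[\operatorname{sign}Z\,\operatorname{sign}\tilde Z]=\frac{\arcsin(r^2)}{2\pi}.
\]
For the parameters of~\cite{wmd}, $C=1/12$. Thus $|\frac12-D_{WZ}(R)-\sqrt{R/6}|\le R$ for all $R$, and an error rate of $\frac12-\delta$ costs $6\delta^2+O(\delta^3)$ nats per sample.

\section{Conclusion}
For finite sources and a distortion in $[0,1]$, formula~\eqref{eq:G} gives the indirect Wyner-Ziv distortion up to $O(R)$ asymptotically, and up to $O(R+n^{-1/2})$ at blocklength $n$ and fixed excess probability. The constants do not depend on the source. We have not determined the best coefficient of $R$ in~\eqref{eq:law}, which lies between $1/3$ and $1$. A version of Theorem~\ref{thm:two} that is uniform over sources, or valid at finite blocklength, also remains open.

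\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{apx:main}

\subsection*{Achievability}
Fix $\pi$ with $V=V(\pi)>0$. Index the rules in its support by $j=1,\dots,m$, and write
\[
h_j=v_j-\bar v=f_j(X)-g_j(Y),\qquad g_j(Y)=\E[f_j(X)\mid Y].
\]
Then $\sum_j\pi_jh_j=0$. The $f_j$ may be much larger than the $h_j$, so we use a translation-invariant test channel. Its noise has a score with prescribed law, in the spirit of moment measures~\cite{cek}.

\begin{lemma}\label{lem:race}
Let $\lambda>0$ and $R=\lambda^2V/2$. There exist a test channel with densities $p(u|x)$, densities $q(u|y)$, and a decoder such that, with $\iota=\log\frac{p(U|X)}{q(U|Y)}$,
\[
\E[\iota]\le R,\qquad
\E[d_s(S,\hat S)]\le\mu(\pi)-\sqrt{2RV}+R,\qquad
\E[\iota^2]\le2R+\frac{\lambda^3}{3}\sum_j\pi_j\E|h_j|^3 .
\]
\end{lemma}
\begin{proof}
Let $T_j$ be independent exponential variables of rates $\pi_j$, independent of the source. We identify vectors of $\mathbb R^m$ that differ by a constant vector, and use the coordinates $t_j-t_m$. Integrating out the constant shows that the class of $T$ has density
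\[
\psi(t)=\Big(\prod_j\pi_j\Big)\exp\Big(\min_jt_j-\sum_j\pi_jt_j\Big).
\]
Let $U$ be the class of $T-\lambda f(X)$, and put $q(u|y)=\psi(u+\lambda g(y))$. With $\Delta_j=\lambda h_j$, the decoder knows the class of $U+\lambda g(Y)=T-\Delta$. It computes $J=\argmin_j(T_j-\Delta_j)$ and outputs $\sigma_J(Y)$. Since $\sum_j\pi_j\Delta_j=0$,
\[
\iota=\min_jT_j-\min_j(T_j-\Delta_j).
\]

\textbf{Rate:} Given $(X,Y)$, the second minimum exceeds $t$ with probability $e^{-\Lambda(t)}$, where $\Lambda(t)=\sum_j\pi_j(t+\Delta_j)_+\ge t_+$ by Jensen's inequality. Therefore
\[
\E[\iota\mid X,Y]=\int_{\mathbb R}\big(e^{-t_+}-e^{-\Lambda(t)}\big)dt\le\int_{\mathbb R}\big(\Lambda(t)-t_+\big)dt=\frac12\sum_j\pi_j\Delta_j^2 .
\]
The right side has mean $R$.

\textbf{Distortion:} We have
\[
\PP[J=j\mid X,Y]=\pi_j\int_{-\Delta_j}^\infty e^{-\Lambda(t)}dt\le\pi_j\int_{-\Delta_j}^\infty e^{-t_+}dt\le\pi_j\Big(1+\Delta_j+\frac{\Delta_j^2}2\Big).
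\]
The differences $\PP[J=j\mid X,Y]-\pi_j(1+\Delta_j)$ sum to zero, and their positive parts sum to at most $\frac12\sum_j\pi_j\Delta_j^2$. As $\bar d\in[0,1]$, the distortion is at most
\[
\sum_j\pi_j\E\big[(1+\Delta_j)\bar d(X,Y,\sigma_j(Y))\big]+R=\mu(\pi)-\lambda\sum_j\pi_j\langle h_j,v_j\rangle+R=\mu(\pi)-\lambda V+R,
\]
and $\lambda V=\sqrt{2RV}$.

\textbf{Second moment:} Condition on $(X,Y)$, and let $J_0=\argmin_jT_j$, which has law $\pi$. Then $\iota=\max_j(\Delta_j-T_j+T_{J_0})\ge\Delta_{J_0}$, so $\E[\iota_-^2]\le\sum_j\pi_j(\Delta_j)_-^2$. Given $J_0\ne j$, the gap $T_j-T_{J_0}$ is exponential of rate $\pi_j$. A union bound gives, for $t>0$,
\[
\PP[\iota>t]\le\sum_j\pi_j\big(\ind{\Delta_j>t}+(\Delta_j-t)_+\big).
\]
Integrating against $2t\,dt$ yields $\E[\iota_+^2]\le\sum_j\pi_j\big((\Delta_j)_+^2+\frac13(\Delta_j)_+^3\big)$. It remains to average over $(X,Y)$.
\end{proof}

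We have $I(U;X|Y)\le\E[\iota]$. Replacing $U$ by the rule $\hat s(U,\cdot)$ makes it finite, keeps the distortion, and does not increase the rate. Applying the lemma to a minimizer of~\eqref{eq:G} gives $D_{WZ}(R)\le G(R)+R$. If $R=0$ or the minimizer has $V=0$, the best single rule already has distortion at most $G(R)$.

\subsection*{Converse}
We prove a slightly more general statement, which is needed again in Appendix~\ref{apx:finite}.

\begin{lemma}\label{lem:converse}
Let $p_x=P_{U|X=x}$ be a finite test channel with decoder $\hat s(u,y)$, and let $(q_y)$ be any distributions on $\set U$. Let $\kappa$ be the total variation distance between $P_{UY}(u,y)$ and $P_Y(y)q_y(u)$. Then there is a distribution $\pi$ on rules such that
\[
\E[d_s(S,\hat s(U,Y))]\ge\mu(\pi)-\sqrt{V(\pi)\,\E[\rho(p_X,q_Y)^2]}-\beta\,\E[B(p_X,q_Y)]-\kappa .
\]
\end{lemma}
\begin{proof}
Use the same exponentials $T=(T_u)$ for all $x$ and $y$. Define the random rule and the random function
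\[
\sigma_T(y)=\hat s(J(q_y),y),\qquad \Delta_T=F(p_X)-F(q_Y),
\]
and let $\pi$ be the law of $\sigma_T$. The distortion equals
\[
\E[d_Y(\hat s(U,Y))]-\E\Big[\sum_up_X(u)\,w(X,Y,\hat s(u,Y))\Big].
\]
Since $J(q_y)$ has law $q_y$, the first term is at least $\mu(\pi)-\kappa$. In the second expectation we may replace $p_X$ by $p_X-q_Y$, because $w$ is centered given $Y$. By~\eqref{eq:linear}, this expectation is at most $\E_T\langle\Delta_T,w_{\sigma_T}\rangle+\beta\E[B(p_X,q_Y)]$.

For each $T$, the function $\Delta_T$ has the form $f(X)-g(Y)$. Also $\E_T[\Delta_T]=0$ at every $(x,y)$. By~\eqref{eq:proj} and the Cauchy-Schwarz inequality,
\[
\E_T\langle\Delta_T,w_{\sigma_T}\rangle=\E_T\langle\Delta_T,v_{\sigma_T}-\bar v\rangle\le\sqrt{V(\pi)\,\E[\rho(p_X,q_Y)^2]} .\qedhere
\]
\end{proof}

Now let $I(U;X|Y)\le R$ and take $q_y=P_{U|Y=y}$. Then $\kappa=0$ and $\E[\KL(p_X\|q_Y)]\le R$. By~\eqref{eq:rho}, the distortion is at least $\mu(\pi)-\sqrt{2RV(\pi)}-\beta R\ge G(R)-\beta R$. \hfill$\square$

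\section{Proof of Theorem~\ref{thm:two}}\label{apx:two}
Let $R=R_{WZ}(D,D_0-\delta)$. Two test channels that are conditionally independent given $X$ satisfy $I(U_1,U_2;X|Y)\le I(U_1;X|Y)+I(U_2;X|Y)$. With Corollary~\ref{cor:rate}, this gives the upper bound. Time sharing gives $R_{WZ}(D,\infty)\to0$, so $R\to0$.

For the lower bound, write an optimal test channel as $P(u|x)=P(u)(1+f_u(x))$. Then $\E[f_u(X)]=0$, $\sum_uP(u)f_u=0$, and
\[
R=\sum_uP(u)\Psi(f_u),\qquad\Psi(f)=\E\big[\varphi\big(1+f(X),1+\E[f(X)\mid Y]\big)\big].
\]
The function $\Psi$ is continuous on the compact set of centered $f\ge-1$. Since $P_{XY}$ has full support, $\Psi$ vanishes only at $f=0$, and $\|\nabla f\|$ is a norm on centered functions. Near zero, $\Psi(f)=\frac12\|\nabla f\|^2(1+O(\|f\|_\infty))$.

Fix a small $\theta>0$. Call $u$ \emph{weak} if $\|f_u\|_\infty\le\theta$, and \emph{strong} otherwise, and split $R=R_{\rm weak}+R_{\rm strong}$ accordingly. By compactness, the strong symbols have total probability $\eta=O_\theta(R)$.

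\textbf{Constraint on $X$:} For small $\theta$, the best estimate of $X$ given $y$ and a weak $u$ is the unique best estimate given $y$ alone. Merging all weak symbols therefore preserves the constraint $D$. The merged symbol has $f=O(\eta)$, because $\sum_uP(u)f_u=0$. Hence
\[
R_{WZ}(D,\infty)\le R_{\rm strong}+O_\theta(R^2).
\]

\textbf{Constraint on $S$:} Let $\sigma_u=\hat s(u,\cdot)$ and $\bar v=\sum_uP(u)v_{\sigma_u}$. Applying the Cauchy-Schwarz inequality to the weak symbols gives
\[
\delta\le\sum_uP(u)\langle\nabla f_u,v_{\sigma_u}-\bar v\rangle\le\sqrt{2C(1+O(\theta))R_{\rm weak}}+O(\eta).
\]

Together these give $R_{WZ}(D,\infty)+\delta^2/(2C)\le(1+O(\theta))R+O_\theta(R^{3/2})$. Let $R\to0$, and then $\theta\to0$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:finite}}\label{apx:finite}

\subsection*{Achievability}
We must bound the third moment in Lemma~\ref{lem:race} independently of the source. This follows from the optimality of $\pi$.

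\begin{lemma}\label{lem:third}
If $\pi$ attains the minimum in~\eqref{eq:G} for some $R>0$, and $V=V(\pi)>0$, then $\sum_j\pi_j\E|h_j|^3\le6\beta V$.
\end{lemma}
\begin{proof}
Let $\lambda=\sqrt{2R/V}$. Differentiating the objective in the direction of a rule $\sigma$ gives
\[
\|v_\sigma-\bar v\|^2-\tfrac2\lambda\mu_\sigma\le V-\tfrac2\lambda\mu(\pi).
\]
Averaging over $\pi$ shows that equality holds on its support. By~\eqref{eq:proj}, every $\sigma$ and every $\Delta=f(X)-g(Y)$ thus satisfy
\begin{equation}\label{eq:dual}
2\langle\Delta,w_\sigma-\bar v\rangle-\|\Delta\|^2-\tfrac2\lambda\mu_\sigma\le V-\tfrac2\lambda\mu(\pi),
\end{equation}
with equality for each pair $(\sigma_j,h_j)$.

Fix $i,j$ and $a\in\mathbb R$. Let $f^+=\max(f_i,f_j+a)$ and $f^-=\min(f_i,f_j+a)$. Define $g^\pm$ in the same way, and put $\Delta^\pm=f^\pm(X)-g^\pm(Y)$. Let $(\sigma^+,\sigma^-)$ equal $(\sigma_i,\sigma_j)$ where $g_i\ge g_j+a$, and $(\sigma_j,\sigma_i)$ elsewhere.

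Add~\eqref{eq:dual} for the two pairs $(\sigma^\pm,\Delta^\pm)$, and subtract the equalities for $i$ and $j$. The terms in $\bar v$ and $\mu$ cancel, because $\Delta^++\Delta^-=h_i+h_j$ and $\mu_{\sigma^+}+\mu_{\sigma^-}=\mu_i+\mu_j$. A point $(x,y)$ contributes to what remains only if $a$ lies between $f_i(x)-f_j(x)$ and $g_i(y)-g_j(y)$. In that case, $t=f_i(x)-f_j(x)-a$ lies between $0$ and $z=h_i-h_j$. The rule $\sigma_i$ is then paired with $h_i-t$, and $\sigma_j$ with $h_j+t$. The contribution is
\[
2t(z-t)-2t(w_{\sigma_i}-w_{\sigma_j})\ge2t(z-t)-2\beta|t| .
\]
The expected contribution is at most zero for every $a$. Integrating over $a\in\mathbb R$ gives $\frac13\E|z|^3\le\beta\E[z^2]$. By Jensen's inequality,
\[
\sum_i\pi_i\E|h_i|^3\le\sum_{i,j}\pi_i\pi_j\E|h_i-h_j|^3\le3\beta\sum_{i,j}\pi_i\pi_j\|h_i-h_j\|^2=6\beta V .\qedhere
\]
\end{proof}

Put $b=\sqrt{18/\varepsilon}$, $a=(\sqrt{\log M}-b)_+$, and $R_1=a^2/n$. Since $V(\pi)\le1/4$ for all $\pi$,
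\[
G(R_1)\le G(R)+\frac{\sqrt R-\sqrt{R_1}}{\sqrt2}\le G(R)+\frac3{\sqrt{\varepsilon n}} .
\]
It therefore suffices to achieve $D_s=G(R_1)+R_1+1/\sqrt{\varepsilon n}$. By Hoeffding's inequality, an average of $n$ i.i.d.\ distortions with mean at most $G(R_1)+R_1$ exceeds $D_s$ with probability at most $e^{-2/\varepsilon}\le\varepsilon/4$.

Let $\pi$ attain $G(R_1)$, and put $V=V(\pi)$. If $\sqrt{2R_1V}\le R_1$, the best single rule has mean distortion at most $\mu(\pi)\le G(R_1)+R_1$, and no message is needed. Otherwise $\lambda=\sqrt{2R_1/V}$ lies in $(0,2)$. Lemmas~\ref{lem:race} and~\ref{lem:third} then give a test channel with mean distortion at most $G(R_1)+R_1$ and
\[
\E[\iota]\le R_1,\qquad\E[\iota^2]\le2R_1(1+2\beta\lambda)\le18R_1 .
\]

We apply the one-shot bound of~\cite[Theorem~2]{wmd}, which extends~\cite[Theorem~3]{pml}, to $n$ independent uses of this channel. For every $\gamma$, it gives an $(n,M)$-code with excess probability at most
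\[
\PP\Big[\frac1n\sum_id_s(S_i,\hat s(U_i,Y_i))>D_s\Big]+\PP\Big[\sum_i\log\frac{p(U_i|X_i)}{p(U_i|Y_i)}>\gamma\Big]+\frac{e^\gamma}M,
\]
where $p(u|y)$ is the true conditional density. Take $\gamma=a^2+2ab+\log(4/\varepsilon)$. The first term is at most $\varepsilon/4$. So is the third, because $\log M=(a+b)^2$ and $b^2\ge2\log(4/\varepsilon)$. By Chebyshev's and Markov's inequalities, the second term is at most
\[
\PP\Big[\sum_i\iota_i>a^2+2ab\Big]+\PP\Big[\prod_i\frac{q(U_i|Y_i)}{p(U_i|Y_i)}>\frac4\varepsilon\Big]\le\frac{18a^2}{4a^2b^2}+\frac\varepsilon4=\frac\varepsilon2 .
\]
This proves the upper bound.

\subsection*{Converse}
The change of measure and the auxiliary variable below follow~\cite{tw,oohama}. Lemma~\ref{lem:poisson} then lets us return to the original source without paying for the alphabet sizes.

\textbf{Change of measure:} Take a code with message $W$ and excess probability at most $\varepsilon$ at level $D_s$. Let $\tilde P$ be the law of $(S^n,X^n,Y^n)$ conditioned on the distortion being at most $D_s$. Then
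\[
\KL(\tilde P\|P^n)\le n\tau^2,\qquad\tau^2=\frac1n\log\frac1{1-\varepsilon}.
\]
Since $G\le1$ and $D_s\ge0$, we may assume that $2\beta R\le1$ and $\tau\le1/17$. Mutual informations below are computed under $\tilde P$.

Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of the rest. Put $U_i=(W,X^{i-1},Y_{i+1}^n)$, $U=(Q,U_Q)$, and $(S,X,Y,\hat S)=(S_Q,X_Q,Y_Q,\hat S_Q)$. By convexity and the chain rule,
\begin{equation}\label{eq:rate}
I(U;X|Y)\le\KL(\tilde P_{X|UY}\|P_{X|Y})\le\frac1n\KL(\tilde P_{X^n|WY^n}\|P^n_{X|Y})\le R+\tau^2 .
\end{equation}
Define the single-letter law $P'=P_{SXY}\tilde P_{U|X}\tilde P_{\hat S|UY}$, choosing undefined conditionals arbitrarily. We claim that
\begin{equation}\label{eq:close}
\KL(\tilde P_{USXY\hat S}\|P')\le\tau^2 .
\end{equation}
The left side equals
\[
\KL(\tilde P_X\|P_X)+\KL(\tilde P_{Y|UX}\|P_{Y|X})+I(\hat S;X|U,Y)+\KL(\tilde P_{S|UXY\hat S}\|P_{S|XY}).
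\]
By convexity and the chain rule, the first term is at most $\frac1n\KL(\tilde P_{X^n}\|P_X^n)$, and the last is at most $\frac1n\KL(\tilde P_{S^n|X^nY^n}\|P^n_{S|XY})$. Since $\hat S_i$ is a function of $(W,Y^n)$,
\[
\sum_iI(\hat S_i;X_i|U_i,Y_i)\le\sum_{j<i}I(Y_j;X_i|W,X^{i-1},Y_{j+1}^n)=\sum_jI(Y_j;X_{j+1}^n|U_j,X_j).
\]
The two middle terms therefore add up to at most
\[
\frac1n\sum_j\KL(\tilde P_{Y_j|X^nY_{j+1}^n}\|P_{Y|X})=\frac1n\KL(\tilde P_{Y^n|X^n}\|P^n_{Y|X}).
\]
Summing the three bounds proves~\eqref{eq:close}.

\textbf{Return to the original source:} Let $p_x=\tilde P_{U|X=x}$ and $q_y=\tilde P_{U|Y=y}$. Let $\varrho$ be a pseudometric on distributions with $\varrho^2\le c_1\KL$ and $\varrho^2\le c_2$. The triangle inequality through $\tilde P_{U|XY}$ gives
\[
\sqrt{\E_{\tilde P}[\varrho(p_X,q_Y)^2]}\le\sqrt{c_1I(U;X|Y)}+\sqrt{c_1I(U;Y|X)} .
\]
By Minkowski's inequality, replacing $\tilde P_{XY}$ by $P_{XY}$ increases the left side by at most $\sqrt{c_2}\,H(\tilde P_{XY},P_{XY})\le\sqrt{c_2\KL(\tilde P_{XY}\|P_{XY})}$. By~\eqref{eq:close}, $I(U;Y|X)+\KL(\tilde P_{XY}\|P_{XY})\le\tau^2$. With~\eqref{eq:rate}, we obtain
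\[
\sqrt{\E_P[\varrho(p_X,q_Y)^2]}\le\sqrt{c_1}\,(\sqrt R+\tau)+\sqrt{c_1+c_2}\;\tau .
\]
This applies to $\rho$ with $(c_1,c_2)=(2,4)$, by~\eqref{eq:rho}, and to $H$ with $(c_1,c_2)=(1,2)$.

\textbf{Conclusion:} By~\eqref{eq:close} and Pinsker's inequality, the distortion under $P'$ is at most $D_s+\tau/\sqrt2$. Some deterministic decoder $\hat s(u,y)$ does at least as well. Apply Lemma~\ref{lem:converse} to this decoder and to $(p_x)$ and $(q_y)$. Both $P'_{UY}$ and $P_Y(y)q_y(u)$ are within $\tau/\sqrt2$ of $\tilde P_{UY}$ in total variation, so $\kappa\le\sqrt2\,\tau$. Using $V(\pi)\le1/4$ and $B\le2H^2$, we get
\[
D_s\ge G(R)-\frac{\sqrt2+\sqrt6}2\,\tau-2\beta\big(\sqrt R+(1+\sqrt3)\tau\big)^2-\frac3{\sqrt2}\,\tau .
\]
Since $\beta\le2$ and $2\beta R\le1$, we have $\beta\sqrt R\le1$. The right side is then at least $G(R)-2\beta R-15\tau-30\tau^2$. As $\tau\le1/17$, this is at least $G(R)-2\beta R-17\tau$. \hfill$\square$

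\end{document}
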